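\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ROG}{R_{OG}}
\newcommand{\ROpt}{R_{Opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotic Bayes Optimality of One-Group Shrinkage Priors
for Sparse Prediction Under Arbitrary Designs:\\
A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which one-group shrinkage priors can replace the two-groups prior in sparse linear regression with no loss in the leading term of the Bayes risk. The errors are Gaussian with known variance, the loss is in-sample squared prediction error, and the design is arbitrary apart from having columns of length at most one. The $p$ coefficients come from a two-groups model with signal proportion $\eps\to0$, where $p\eps\to\infty$, and with a centered slab whose variance is of order $\log(1/\eps)$. The analyst uses a fixed normal scale mixture, whose local scale $\lambda$ has a finite moment of some positive order, with a half-Cauchy or similar hyperprior on the global scale. We show that if
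\[
\log\Pr(\lambda>x)\sim\log E\min(1,\lambda^2/x^2)\qquad\text{as }x\to\infty,
\]
then, under every sequence of designs, the posterior mean attains the risk of the two-groups Bayes Oracle up to $o(p\eps\log(1/\eps))$. This holds at each signal strength where the limiting risk curve of the Oracle is continuous. That curve always exists along subsequences and has at most countably many jumps. If the tail condition fails, there are designs for which the Oracle risk is missed by a constant factor at every signal strength. The horseshoe, horseshoe+, Strawderman--Berger and standard double Pareto priors satisfy the condition. The Laplace prior and the $t$ priors with more than two degrees of freedom do not.

The proof of optimality does not evaluate the Oracle risk. It rests on an identity valid for any prior with such a hyperprior on its scale: the frequentist risk of the posterior mean equals the radial derivative of a Kullback--Leibler divergence, up to an error that is at most one in the half-Cauchy case. The identity also gives finite-sample regret bounds for priors with polynomial tails and infinite variance, and first-order minimaxity over sparse signals of bounded energy under random designs with exchangeable columns.
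\end{abstract}

\noindent\textbf{Keywords:} Bayes Oracle, global-local priors, half-Cauchy hyperprior, horseshoe, minimaxity, sparse regression, two-groups model.

\section{Introduction}

Many modern data sets record a very large number of explanatory variables, of which only a few affect the response. The standard Bayesian description of this situation is the two-groups, or spike and slab, prior: each coefficient is zero with high probability and is otherwise drawn from a slab distribution. The resulting posterior is a mixture over all subsets of the variables. In practice it is often replaced by the posterior under a continuous one-group prior, in which each coefficient is normal with a standard deviation equal to the product of a local and a global scale. Examples are the horseshoe of \citet{CPS}, the three parameter beta normal mixtures of \citet{ADC}, the generalized double Pareto priors of \citet{ADL} and the horseshoe+ of \citet{BDPW}. The question behind much of the theory of these priors is how much is lost by the replacement.

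For independent normal means a good deal is known. \citet{DG} and \citet{GTGC} showed that tests induced by one-group priors come within a constant factor of the two-groups Bayes Oracle, in the asymptotic framework of \citet{BCFG}. \citet{PKV} obtained the minimax rate of estimation for the horseshoe and asked which features of a one-group prior are responsible for such behavior. \citet{GC} then reached the correct constants. With a global scale tuned to the sparsity, horseshoe-type priors are asymptotically minimax for estimation, and their tests attain the Oracle risk exactly. They left the fully Bayesian treatment of the global scale open. Later work gave general conditions for posterior contraction \citep{PSS}, and treated hyperpriors on the global scale for contraction \citep{PSV,Song} and for testing \citep{PC,PGC}. Recently \citet{Wak} proved sharp minimaxity of the fully Bayesian horseshoe under an orthogonal design.

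In all these results the design is orthogonal. There the two-groups Oracle is an explicit coordinatewise rule, and exact constants are found by computing the benchmark and the one-group risk separately. One-group priors are needed most when the predictors are correlated or outnumber the observations, and then neither computation is available in general. \citet{SL} obtained contraction rates under eigenvalue conditions, and \citet{DT} obtained prediction bounds of order $s\log p$, for $s$ signals, using a tempered likelihood and no such conditions. Exact minimax constants were found by \citet{SC} and \citet{GGWM} for penalized estimators, under isotropic Gaussian designs with many more than $s\log(p/s)$ observations. For testing, \citet{GC26} explain why the Oracle is hard to analyze under dependence, and evaluate its risk under a one-factor model. We know of no earlier result in which a standard one-group prior attains the two-groups risk with the correct constant under general designs.

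In this article we prove such a result for prediction loss with known error variance, and we identify the priors for which it holds. Let $s=p\eps\to\infty$ be the expected number of signals, where $\eps\to0$. Let the slab be centered, with variance of order $\log(1/\eps)$ as in \citet{BCFG} and \citet{GC}. We consider all normal scale mixtures whose local scale has some finite moment, with a hyperprior of half-Cauchy type (Assumption \ref{ass}). Under the tail condition (\ref{star}), the posterior mean attains the Oracle risk up to $o(s\log(p/s))$ for every design with columns of length at most one, at each signal strength where the limiting Oracle risk is continuous (Theorem \ref{thm:suff}). There is no condition on eigenvalues or on the sample size, and the prior is told neither the sparsity nor the slab. If (\ref{star}) fails, so does the conclusion (Theorem \ref{thm:nec}). Within the class of \citet{GC}, where the density of $\lambda^2$ decays like $t^{-a-1}$, the condition holds exactly when $a\le1$.

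The hyperprior, which is usually an obstacle in the analysis, drives our argument. It makes the prior nearly invariant under dilations. As a result the posterior mean satisfies, at every fixed parameter value and up to a bounded error, the orthogonality relation that a correctly specified Bayes rule satisfies on average (Theorem \ref{thm:id}). For spherically symmetric power priors this is equivalent to an identity in \citet[Lemma 2]{GY}. We then use the known connections between quadratic risk and Kullback--Leibler divergence, due to \citet{GSV}, \citet{GLX} and \citet{Verdu}. Those connections control the excess risk of a misspecified prior only after integration over the noise level. The identity lets us bound the risk at a single noise level, by that of an Oracle facing slightly more noise (Theorem \ref{thm:oracle}). This step uses neither sparsity nor independence.

Section 2 describes the model and the priors. Section 3 gives the risk identity and the resulting oracle inequality. Section 4 contains the necessary and sufficient condition, finite-sample bounds and a minimax result. Section 5 is a short discussion, and the proofs are collected in the Appendix.

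\subsection*{Notations and Definition}

We write $\|\cdot\|$ for the Euclidean norm, $\phi$ for the standard normal density on $\mathbb R^n$, and $\KL(\cdot,\cdot)$ for the Kullback--Leibler divergence. The relation $A\sim B$ means $A/B\to1$, and $A\asymp B$ means that $A/B$ is bounded away from zero and infinity. The letter $c$ denotes a positive constant that may change from line to line. In Section 4 and its proofs it does not depend on $n$, $p$, $\eps$ or the design. Throughout,
\[
s=p\eps,\qquad L=\log(1/\eps).
\]

\begin{definition}\label{def}
A distribution of $\beta\in\mathbb R^p$ is \emph{$\eps$-sparse} if $\beta$ vanishes outside a random set $S\subseteq\{1,\dots,p\}$ such that $\Pr(S=S_0)\le\eps^{|S_0|}$ for every set $S_0$.
\end{definition}

The non-zero values may depend on each other and on $S$ in any way. Every two-groups prior with signal proportion $\eps$ is $\eps$-sparse. So is any prior for which $S$ is uniform over the sets of size $s$, because $\binom ps\ge(p/s)^s$.

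\section{Sparse Regression and a General Class of One-Group Priors}

We observe
\begin{equation}\label{model}
Y=\theta+Z,\qquad \theta=X\beta,\qquad Z\sim N_n(0,I_n).
\end{equation}
By a \emph{design} we mean a known $n\times p$ matrix $X$ whose columns have length at most one. The normal means model is the case $X=I_p$. The one-group prior is
\begin{equation}\label{prior}
\beta_j\mid\lambda_j,\tau\sim N(0,\lambda_j^2\tau^2),\quad\text{independently for }j=1,\dots,p,
\end{equation}
where $\lambda_1,\dots,\lambda_p$ are independent copies of a positive random variable $\lambda$, and $\tau$ is independent of them. The laws of $\lambda$ and $\tau$ do not change with $n$ or $p$. We assume the following throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The variable $\log\tau$ has a density $e^{h}$ on $\mathbb R$, where $|h(v)-h(w)|\le A|v-w|$ for a constant $A$.
\item $E\lambda^\gamma<\infty$ for some $\gamma\in(0,2]$.
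\end{enumerate}
\end{assumption}

For the standard half-Cauchy hyperprior, $e^{h(w)}=1/(\pi\cosh w)$ and $A=1$. Half-$t$ priors on $\tau$ and inverted beta priors on $\tau^2$ also qualify.

Define
\[
U(x)=E\min(1,\lambda^2/x^2)=\frac{2}{x^2}\int_0^x t\Pr(\lambda>t)\,dt .
\]
This function is positive and continuous, decreases from $1$ to $0$, and satisfies $U(x)\ge\Pr(\lambda>x)$. Our tail condition is that this inequality is tight on a logarithmic scale:
\begin{equation}\label{star}
\lim_{x\to\infty}\frac{\log\Pr(\lambda>x)}{\log U(x)}=1 .
\end{equation}
The ratio is read as $+\infty$ when $\Pr(\lambda>x)=0$. If $\Pr(\lambda>x)=x^{-2a+o(1)}$ with $a>0$, then $U(x)=x^{-2\min(a,1)+o(1)}$, and (\ref{star}) holds if and only if $a\le1$. The horseshoe, horseshoe+, Strawderman--Berger and standard double Pareto priors have $a=1/2$. The $t$ prior with $\nu$ degrees of freedom has $a=\nu/2$. For the Laplace prior the limit in (\ref{star}) is infinite.

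Let $Q$ be the law of $\theta=X\beta$ under (\ref{prior}). Our estimator and its frequentist risk are
\[
T(Y)=E_Q(\theta\mid Y),\qquad R(\theta)=E\|T(\theta+Z)-\theta\|^2 .
\]
The posterior mean of $\theta$ exists for every prior, because the likelihood is Gaussian.

Suppose now that the true $\theta$ has law $P$. We use the same letter for a law of $\beta$ and for the induced law of $X\beta$. The Bayes Oracle $T_P(Y)=E_P(\theta\mid Y)$ has the smallest Bayes risk of any estimator, which we denote by $\ROpt(P)$. The one-group rule has Bayes risk $\ROG(P)=\int R\,dP$, and
\begin{equation}\label{regret}
\ROG(P)-\ROpt(P)=E\|T(Y)-T_P(Y)\|^2 .
\end{equation}
For $u>0$ let $P_u$ be the law of $u\theta$, and put
\[
M(u)=\ROpt(P_u)/u^2=E\|\theta-E(\theta\mid\theta+Z/u)\|^2 .
\]
Thus $M(u)$ is the Oracle risk when the noise has standard deviation $1/u$. It is non-increasing in $u$, and $M(u)\le\min\{E_P\|\theta\|^2,\,n/u^2\}$. Finally, with $m_P(y)=\int\phi(y-\theta)\,dP(\theta)$, let
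\[
D(P)=\KL(m_P,m_Q),\qquad K(\theta)=\KL\big(N_n(\theta,I_n),m_Q\big).
\]

\section{A Risk Identity and an Oracle Inequality}

The results of this section use only the hyperprior. Here $Q$ may be the law of $\tau\xi$ for \emph{any} random vector $\xi$ in $\mathbb R^n$ that is independent of $\tau$, where $\tau$ satisfies part 1 of Assumption \ref{ass}.

\begin{thm}\label{thm:id}
For every such $Q$ there is a function $\omega:\mathbb R^n\to[-A,A]$ such that, for all $\theta\in\mathbb R^n$ and $Y\sim N_n(\theta,I_n)$,
\begin{equation}\label{orth}
E\ip{T(Y)}{\theta-T(Y)}=E\,\omega(Y),
\end{equation}
and
\begin{equation}\label{id}
R(\theta)+E\,\omega(Y)=\ip{\theta}{\theta-E\,T(Y)}=\ip{\theta}{\nabla K(\theta)} .
\end{equation}
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

A Bayes rule is orthogonal to its error when $\theta$ is averaged over its own prior. In statistical physics this is known as a Nishimori identity. Equation (\ref{orth}) says that the relation survives at every fixed $\theta$, with an error that does not grow with the dimension. For example, taking $\theta=0$ in (\ref{id}) shows that the horseshoe with a half-Cauchy hyperprior has total risk at most one under the global null, whatever the design.

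The middle expression in (\ref{id}) is linear in $T$, so the variance of the estimator needs no separate analysis. The last expression leads to the following comparison with an arbitrary Oracle.

\begin{thm}\label{thm:oracle}
Let $Q$ be as in Theorem \ref{thm:id}, and let $P$ be any law on $\mathbb R^n$ with $E_P\log(1+\|\theta\|)<\infty$. Then, for $0<\delta\le1/2$,
\begin{equation}\label{point}
\ROG(P)\le M(1-\delta)+\frac{2D(P)}{\delta}+5\delta\min\{E_P\|\theta\|^2,\,n\}+4A .
\end{equation}
Moreover, for $0<u_0<1$,
\begin{equation}\label{aver}
\int_{u_0}^1\big\{\ROG(P_u)-\ROpt(P_u)\big\}\frac{du}{u}\le D(P)+A\log(1/u_0).
\end{equation}
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

Inequality (\ref{aver}) is close in spirit to the formula of \citet{Verdu}. The main point is (\ref{point}), which concerns the actual noise level and has leading constant one. The divergence $D(P)$ compares the two marginal laws of the data. In our application $K(\theta)$ can be of order $sL$, which is the cost of naming the signal coordinates. The Oracle pays this cost too, so it does not appear in $D(P)$.

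\begin{remark}
No dimension-free inequality of the form (\ref{point}) holds for general priors. Let $P$ be the point mass at zero. Let $Q$ put mass $1/2$ at zero and mass $1/(2n)$ at each point $re_j$, where $r=\sqrt{2\log n}$ and $e_1,\dots,e_n$ is the standard basis. Then $M\equiv0$ and $D(P)\le\log2$. We have $T_j=rw_j/(1+\sum_iw_i)$, where $w_i=e^{rZ_i-r^2/2}/n$. If $Z_j>r$ then $w_j>1$, and independently $\sum_{i\ne j}w_i\le2$ with probability at least $1/2$. Hence $R(0)\ge n\Pr(Z_1>r)\,r^2/32\asymp\sqrt{\log n}$, which is unbounded.
\end{remark}

\section{Asymptotic Bayes Optimality Under Arbitrary Designs}

We return to the one-group prior (\ref{prior}). Let $\nu_1,\dots,\nu_p$ be independent Bernoulli$(\eps)$ variables. Independently of them, let $W_1,\dots,W_p$ be i.i.d.\ from a law $G$ with mean zero and variance one. The two-groups model is
\begin{equation}\label{two}
\beta_j=\psi\,\nu_jW_j,\qquad j=1,\dots,p .
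\end{equation}
The Oracle knows $\eps$, $\psi$ and $G$. By a \emph{sequence of problems} we mean a sequence of tuples $(n,p,\eps,X,G)$ with $\eps\to0$ and $s\to\infty$. All limits are taken along such sequences. As in \citet{BCFG} and \citet{GC}, the signals are on the scale of the detection threshold:
\begin{equation}\label{scale}
2L/\psi^2\to C\in(0,\infty).
\end{equation}

For each problem, let $\rho_p(C)$ be the value of $\ROpt/(s\psi^2)$ when $\psi^2=2L/C$. Since $M$ is monotone and $E\|X\beta\|^2\le s\psi^2$, the function $\rho_p$ is non-decreasing with values in $[0,1]$. By Helly's theorem, every sequence of problems has a subsequence along which $\rho_p$ converges pointwise to a non-decreasing function $\rho$. We call $\rho$ the \emph{limiting risk curve} of the Oracle. It has at most countably many discontinuities. It depends on the designs, and we shall not need a formula for it.

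\subsection{A Necessary and Sufficient Condition}

\begin{thm}\label{thm:suff}
Suppose that the one-group prior satisfies Assumption \ref{ass} and condition (\ref{star}). Consider any sequence of problems with limiting risk curve $\rho$, and let the data follow (\ref{model}), (\ref{two}) and (\ref{scale}). Then
\begin{equation}\label{sandwich}
\rho(C-)\le\liminf\frac{\ROpt}{s\psi^2}\le\limsup\frac{\ROG}{s\psi^2}\le\rho(C+).
\end{equation}
In particular, if $\rho$ is continuous at $C$, then
\[
\ROG-\ROpt=E\|T(Y)-T_P(Y)\|^2=o(sL),
\]
and if in addition $\rho(C)>0$, then $\ROG/\ROpt\to1$.
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

\begin{thm}\label{thm:nec}
Suppose that the one-group prior satisfies Assumption \ref{ass} but not (\ref{star}). Then there is a sequence of problems, with $G=N(0,1)$ and all columns of length one, such that for every $C\in(0,\infty)$ and every $\psi$ satisfying (\ref{scale}),
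\[
\liminf\frac{\ROG-\ROpt}{sL}>0\qquad\text{and}\qquad\liminf\frac{\ROG}{\ROpt}>1 .
\]
If the ratio in (\ref{star}) has limit inferior greater than one, such designs exist for every sequence $(p,\eps)$ with $\eps\to0$ and $s\to\infty$.
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

Under Assumption \ref{ass}, condition (\ref{star}) is therefore necessary and sufficient for the one-group rule to share the limiting risk curve of the Oracle, at its continuity points, under all designs. By (\ref{regret}) the two fitted vectors then agree to first order, and not merely their risks. The prior achieves this although it learns only one number from the data and never learns the shape of the slab. A pole at the origin plays no role.

The condition has a simple reading. Given $\tau$, the prior probability that a coefficient escapes shrinkage is about $\Pr(\lambda>1/\tau)$, and this fixes the threshold at which a signal is retained. The prior also spreads small effects over all coordinates, and their mean square is measured by $U(1/\tau)$. A design with many similar columns adds up these small effects, so the data can force $U(1/\tau)$ down to about $\eps$. The threshold is then correct only if $\Pr(\lambda>1/\tau)$ is still $\eps^{1+o(1)}$.

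\begin{remark}\label{rem:pos}
Let $G=N(0,1)$. If $\|Xv\|^2\ge\kappa\|v\|^2$ for a fixed $\kappa>0$ and all $v$ with at most $4s$ non-zero entries, then $\rho(C)>0$ for all $C$, by Lemma \ref{lem:low}. Some condition of this kind is needed for positivity, since $\ROpt\le n$.

If $X^TX\succeq\kappa I_p$, the result also applies to the loss $\|\hat\beta-\beta\|^2$. The excess Bayes risk of $E_Q(\beta\mid Y)$ is then at most $\kappa^{-1}E\|T-T_P\|^2$, while the Oracle risk is at least of order $sL$ by Lemma \ref{lem:low}. Under (\ref{star}) the ratio of the two risks thus tends to one at continuity points of $\rho$. Taking $X=\Sigma^{-1/2}$ covers normal means with any known covariance matrix $\Sigma$ of bounded spectral norm, scaled so that $(\Sigma^{-1})_{jj}\le1$.
\end{remark}

\begin{remark}
Multiplying $\tau$ by a constant $\tau_0$ leaves $A$ unchanged and adds at most $A|\log\tau_0|$ to our bounds on $D(P)$; see Lemma \ref{lem:couple}. The common convention of columns of length $\sqrt n$ corresponds to $\tau_0=\sqrt n$. Theorem \ref{thm:suff} holds under that convention provided $\log n=o(sL)$.
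\end{remark}

\subsection{Finite-Sample Bounds and Asymptotic Minimaxity}

For priors with exactly polynomial tails, which include the class of \citet{GC} with $a\le1$, we can quantify the regret and allow a much larger family of Oracles.

\begin{thm}\label{thm:finite}
Suppose that Assumption \ref{ass} holds and that $\Pr(\lambda>x)\asymp x^{-2a}$ for $x\ge1$, where $0<a\le1$. There is a constant $c$, depending only on the laws of $\lambda$ and $\tau$, with the following property. Let $X$ be any design, let $\eps\le e^{-2}$, and let $P$ be any $\eps$-sparse distribution for which
\[
\Lambda=s+L+E\sum_{j\in S}\log(L+|\beta_j|)
\]
is finite. Then, for $0<\delta\le1/2$,
\begin{equation}\label{fin1}
\ROG(P)\le M(1-\delta)+\frac{c\Lambda}{\delta}+5\delta\min\{E\|X\beta\|^2,\,n\},
\end{equation}
and
\begin{equation}\label{fin2}
\int_{1/2}^1\big\{\ROG(P_u)-\ROpt(P_u)\big\}\,du\le c\Lambda .
\end{equation}
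\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

Under (\ref{two}) and (\ref{scale}) we have $\Lambda=O(s\log L+L)$. Averaged over the signal strength, the regret of the horseshoe is then $O(\log\log(p/s))$ per signal, plus a single term of order $L$. Inequality (\ref{fin2}) needs neither centering nor a second moment. It gives an average regret of $o(sL)$ for every slab under which $\log(1+|\beta_j|)$ has mean $o(L)$, such as a Cauchy slab of scale $\sqrt L$.

The Oracle in Theorem \ref{thm:finite} need not be exchangeable. For any fixed $b_1,\dots,b_p$, the law of $(\nu_1b_1,\dots,\nu_pb_p)$ is $\eps$-sparse. The bounds therefore apply to an Oracle that is told the exact value each coefficient would take if it were non-zero.

When the columns of a random design are exchangeable, the risk at a fixed $\beta$ is itself a Bayes risk. This gives a frequentist result.

\begin{thm}\label{thm:mm}
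Suppose that the one-group prior satisfies Assumption \ref{ass} and (\ref{star}). Let $X$ be a random design with exchangeable columns, observed and independent of $Z$. Let $s\to\infty$ be integers with $\eps=s/p\to0$, fix $B>0$, and put
\[
\Theta=\big\{\beta:\ \#\{j:\beta_j\neq0\}\le s,\ \ \|\beta\|^2\le BsL,\ \ E\|X\beta\|^2\le BsL\big\}.
\]
Then, for any sequence of sample sizes $n$,
\[
\sup_{\beta\in\Theta}E\|T-X\beta\|^2=\inf_{\hat\theta}\sup_{\beta\in\Theta}E\|\hat\theta-X\beta\|^2+o(sL),
\]
where the infimum is over all functions of $(X,Y)$.
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

Whenever the minimax risk over $\Theta$ is of order $sL$, the one-group estimator thus attains it with the correct constant. The theorem allows $n\asymp s\log(p/s)$, which is outside the range of \citet{SC} and \citet{GGWM}. Those papers concern the error in the coefficients, and they place no bound on the signals.

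\section{Discussion}

\citet{GC} showed that a one-group prior can reproduce the optimal two-groups performance for independent normal means. For prediction loss, we have shown that this phenomenon does not depend on orthogonality or on an explicit form for the Oracle. Two properties account for it. The tail condition (\ref{star}) keeps the two marginal laws of the data within $o(sL)$ of each other in Kullback--Leibler divergence. The hyperprior on the global scale then converts this into a statement about risk. Within the class of Assumption \ref{ass}, the tail condition cannot be weakened.

Some questions remain. Bayes risks in sparse regression can change abruptly \citep{RXZ}, and at a jump of $\rho$ we claim nothing beyond (\ref{sandwich}). When both $E\|X\beta\|^2$ and $n$ are much larger than $(sL)^2/\Lambda$, inequality (\ref{fin1}) no longer gives an error of $o(sL)$, and only the averaged bound (\ref{fin2}) is available. We have not treated an unknown error variance or testing losses. Our results also concern the exact posterior mean, and say nothing about the cost of computing it.

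\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

In the proofs for Section 3, $\vartheta$ denotes a draw from $Q$ or from its posterior, and $\theta$ denotes the true mean. We write $m=m_Q$ and $m_u(y)=\int\phi(y-u\vartheta)\,dQ(\vartheta)$. We also put
\[
F(y)=\log\frac{m(y)}{\phi(y)}=\log\int e^{\ip{y}{\vartheta}-\|\vartheta\|^2/2}\,dQ(\vartheta),
\qquad
\omega(y)=E\big(\ip{\vartheta}{y-\vartheta}\mid y\big).
\]
The function $F$ is a cumulant generating function that is finite everywhere. It is therefore smooth and convex, with $\nabla F=T$ and $\nabla^2F(y)=\mathrm{Cov}(\vartheta\mid y)$.

\begin{lem}\label{lem:reg}
For all $u>0$ and $y\in\mathbb R^n$,
\begin{equation}\label{dil}
|\log m_u(y)-\log m(y)|\le A|\log u|,
\end{equation}
and $|\omega(y)|\le A$. Moreover, $E(\|\vartheta\|^2\mid y)$ grows at most quadratically in $\|y\|$.
\end{lem}
\begin{proof}
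We have $m_u(y)=\int e^{h(w-\log u)}E\phi(y-e^w\xi)\,dw$, so (\ref{dil}) follows from the Lipschitz property of $h$. The derivative of $\phi(y-u\vartheta)$ in $u$ is $\ip{\vartheta}{y-u\vartheta}\phi(y-u\vartheta)$. For fixed $y$ it is bounded uniformly in $\vartheta$ and in $u\in[1/2,2]$. Hence $\omega(y)$ is the derivative of $\log m_u(y)$ at $u=1$, and (\ref{dil}) gives $|\omega|\le A$.

By Jensen's inequality,
\[
\tfrac12E(\|y-\vartheta\|^2\mid y)\le\log E\big(e^{\|y-\vartheta\|^2/2}\mid y\big)=\log\{\phi(0)/m(y)\}.
\]
If $r$ is such that $Q(\|\vartheta\|\le r)\ge1/2$, the right side is at most $\log2+(\|y\|+r)^2/2$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:id}}
\begin{proof}
The growth bound in Lemma \ref{lem:reg} justifies the integration by parts and the differentiation below. By the definition of $\omega$,
\[
\operatorname{div}T(y)=E(\|\vartheta\|^2\mid y)-\|T(y)\|^2=\ip{T(y)}{y-T(y)}-\omega(y).
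\]
The Gaussian integration by parts formula of \citet{Stein} states that $E\ip{Z}{T(Y)}=E\operatorname{div}T(Y)$. Substituting $Y=\theta+Z$ gives
\[
E\ip{Z}{T}=E\ip{T}{\theta-T}+E\ip{T}{Z}-E\omega(Y).
\]
The terms involving $Z$ cancel, which proves (\ref{orth}). Since $R(\theta)=E\ip{\theta}{\theta-T}-E\ip{T}{\theta-T}$, the first equality in (\ref{id}) follows. Finally,
\begin{equation}\label{KF}
K(\theta)=E\log\frac{\phi(Z)}{m(\theta+Z)}=\tfrac12\|\theta\|^2-EF(\theta+Z),
\end{equation}
so that $\nabla K(\theta)=\theta-ET(Y)$.
\end{proof}

The next lemma shows that a large risk at $\theta$ forces $K$ to fall by a definite amount when $\theta$ is shrunk.

\begin{lem}\label{lem:conc}
Let $0<\delta\le1/2$ and $u=1-\delta$. For every $\theta$,
\begin{align}
\delta R(\theta)+K(u\theta)&\le K(\theta)+\tfrac12\delta^2\|\theta\|^2+A\delta,\label{c1}\\
\delta(1-\delta)R(\theta)+K(u\theta)&\le K(\theta)+\tfrac18\delta^2n+2A\delta.\label{c2}
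\end{align}
\end{lem}
\begin{proof}
Let $Y=\theta+Z$. Convexity gives $F(u\theta+Z)\ge F(Y)-\delta\ip{\theta}{T(Y)}$. By (\ref{KF}),
\[
K(u\theta)\le K(\theta)-\delta\ip{\theta}{\theta-ET}+\tfrac12\delta^2\|\theta\|^2,
\]
and (\ref{c1}) follows from (\ref{id}).

For (\ref{c2}) we dilate the prior together with $\theta$. Since $u\theta+Z-u\vartheta=(Y-\vartheta)-\delta(\theta-\vartheta)$,
\[
\frac{m_u(u\theta+Z)}{m(Y)}=E\Big[\exp\big\{\delta\ip{\theta-\vartheta}{Y-\vartheta}-\tfrac12\delta^2\|\theta-\vartheta\|^2\big\}\Bigm|Y\Big].
\]
The posterior mean of $\ip{\theta-\vartheta}{Y-\vartheta}$ is $\ip{\theta}{Y-T(Y)}-\omega(Y)$, and its expectation is $R(\theta)$ by (\ref{id}). Let $V=E\,E(\|\theta-\vartheta\|^2\mid Y)$. Jensen's inequality and (\ref{dil}) now give
\[
K(\theta)-K(u\theta)=E\log\frac{m(u\theta+Z)}{m(Y)}\ge\delta R(\theta)-\tfrac12\delta^2V-A\log(1/u).
\]
By Stein's formula and the Cauchy--Schwarz inequality,
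\[
V=R(\theta)+E\operatorname{div}T=R(\theta)+E\ip{Z}{T-\theta}\le R(\theta)+\sqrt{nR(\theta)}\le2R(\theta)+n/4 .
\]
As $\log(1/u)\le2\delta$, this proves (\ref{c2}).
\end{proof}

For $\theta\sim P$, let $I(u)$ be the mutual information between $\theta$ and $u\theta+Z$. The second part of the next lemma is one half of the formula of \citet{GSV}. We include its short proof because $P$ need not have a second moment.

\begin{lem}\label{lem:info}
Suppose that $E_P\log(1+\|\theta\|)<\infty$. Then $I(u)$ is finite, and
\begin{equation}\label{comp}
\int K(u\theta)\,dP(\theta)=I(u)+D(P_u).
\end{equation}
For $0<u<v$, the increment $I(v)-I(u)$ is at most $\frac12(v^2-u^2)M(u)$, and also at most $\int_u^v wM(w)\,dw$.
\end{lem}
\begin{proof}
For any density $g$, the average over $P$ of $\KL(N_n(u\theta,I_n),g)$ equals $I(u)+\KL(m_{P_u},g)$. The choice $g(y)\propto(1+\|y\|)^{-n-1}$ shows that $I(u)$ is finite, and the choice $g=m$ gives (\ref{comp}).

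Let $Y_u=u\theta+Z$ and $Y'=b\theta+Z'$, where $b^2=v^2-u^2$ and $Z'$ is an independent copy of $Z$. The statistic $(uY_u+bY')/v$ is sufficient for $\theta$ and has conditional law $N_n(v\theta,I_n)$. Thus $I(v)-I(u)$ is the mutual information between $\theta$ and $Y'$ given $Y_u$. Apply the first sentence of this proof conditionally on $Y_u$, with $g=N_n(bE(\theta\mid Y_u),I_n)$. This gives the bound $b^2M(u)/2$. Summing it over finer and finer partitions of $[u,v]$ gives the integral, because $M$ is monotone and finite.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:oracle}}
\begin{proof}
We may assume that $D=D(P)$ is finite, so that $\int K\,dP$ is finite. Let $u=1-\delta$. By Lemma \ref{lem:info} and $D(P_u)\ge0$,
\[
\int K(\theta)\,dP-\int K(u\theta)\,dP\le D+I(1)-I(u)\le D+\delta(1-\delta/2)M(u).
\]
Integrating (\ref{c1}) therefore gives
\[
\ROG(P)\le M(u)+D/\delta+\tfrac12\delta E_P\|\theta\|^2+A .
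\]
Integrating (\ref{c2}), and using $(1-\delta/2)/(1-\delta)\le1+\delta$ and $M(u)\le4n$, gives
\[
\ROG(P)\le(1+\delta)M(u)+2D/\delta+\tfrac14\delta n+4A\le M(u)+2D/\delta+5\delta n+4A .
\]
These two bounds imply (\ref{point}).

By (\ref{id}), $R(u\theta)/u\le\frac{d}{du}K(u\theta)+A/u$ for all $u>0$. Integrate over $u\in[u_0,1]$ and then over $P$. With (\ref{comp}) this yields
\[
\int_{u_0}^1\ROG(P_u)\frac{du}u\le D+I(1)-I(u_0)+A\log(1/u_0).
\]
Lemma \ref{lem:info} bounds $I(1)-I(u_0)$ by $\int_{u_0}^1uM(u)\,du=\int_{u_0}^1\ROpt(P_u)\,du/u$. This proves (\ref{aver}).
\end{proof}

We next bound $D(P)$ for the prior (\ref{prior}). Let $\pi_\tau$ be the density of $\beta_j$ given $\tau$. It is symmetric, and decreasing on $(0,\infty)$. Let $Q_\tau$ be the law of $X\beta$ given $\tau$. The first step in the following proof is an instance of the shifted composition rule of \citet{AC}.

\begin{lem}\label{lem:couple}
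Let $\beta\sim P$ and $\tau_*>0$. Suppose that for each $\tau\in[\tau_*/2,\tau_*]$ there is a random vector $\beta'$, jointly distributed with $\beta$ and having law $P'$, such that
\[
\KL(P',\pi_\tau^{\otimes p})+\tfrac12E\|X(\beta-\beta')\|^2\le H .
\]
Then $D(P)\le H+A|\log\tau_*|+c$, where $c$ depends only on $h$.
\end{lem}
\begin{proof}
Fix $\tau$ and take $Z$ independent of $(\beta,\beta')$. Compare the law of $(\beta',X\beta+Z)$ with that of $(\beta'',X\beta''+Z)$, where $\beta''\sim\pi_\tau^{\otimes p}$. By the chain rule, their divergence is $\KL(P',\pi_\tau^{\otimes p})$ plus the mean divergence of the conditional law of $X\beta+Z$ given $\beta'$ from $N_n(X\beta',I_n)$. By convexity the second term is at most $\frac12E\|X(\beta-\beta')\|^2$. Discarding the first component gives $\KL(m_P,m_{Q_\tau})\le H$.

Let $J=[\tau_*/2,\tau_*]$. We have $m_Q\ge\Pr(\tau\in J)\,E(m_{Q_\tau}\mid\tau\in J)$, so convexity gives $D(P)\le H-\log\Pr(\tau\in J)$. Finally, $\Pr(\tau\in J)\ge(\log2)\exp\{h(0)-A|\log\tau_*|-A\log2\}$.
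\end{proof}

Let $\bar\pi_\tau$ be $\pi_\tau$ conditioned on $[-1,1]$. Jensen's inequality, applied conditionally on $\lambda$, gives $\int\min(1,t^2)\pi_\tau(t)\,dt\le U(1/\tau)$. Hence, if $U(1/\tau)\le\eps\le1/2$,
\begin{equation}\label{trunc}
\bar\pi_\tau\le e^{2\eps}\pi_\tau,\qquad\int t\,\bar\pi_\tau(t)\,dt=0,\qquad\int t^2\,\bar\pi_\tau(t)\,dt\le2\eps .
\end{equation}

\begin{lem}\label{lem:mass}
Let $P$ be $\eps$-sparse, and let $\tau_*$ satisfy $U(1/\tau_*)\le\eps\le1/2$. For every design,
\[
D(P)\le3s+\sup_{\tau_*/2\le\tau\le\tau_*}E\sum_{j\in S}\Big\{5+\log\frac{\eps}{\pi_\tau(|\beta_j|+3)}\Big\}+A|\log\tau_*|+c .
\]
\end{lem}
\begin{proof}
Fix $\tau\in[\tau_*/2,\tau_*]$, so that (\ref{trunc}) holds. Given $(S,\beta)$, draw the coordinates of $\beta'$ independently as follows. For $j\notin S$, let $\beta'_j\sim\bar\pi_\tau$. For $j\in S$, let $\beta'_j-\beta_j$ be uniform on
\[
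\{v\in[-3,3]:\ |\beta_j+v|>1\text{ and }|\beta_j-v|>1\}.
\]
This set is symmetric and has length at least $2$. The differences $\beta'_j-\beta_j$ are conditionally independent with mean zero, so all cross terms vanish in the expansion of $E\|X(\beta-\beta')\|^2$. Since the columns have length at most one,
\[
E\|X(\beta-\beta')\|^2\le2s+9E|S| .
\]
No other property of $X$ is used.

By construction $S=\{j:|\beta'_j|>1\}$. At a point $b$, with $S_0=\{j:|b_j|>1\}$, the density of $\beta'$ is therefore at most
\[
\Pr(S=S_0)\,2^{-|S_0|}\prod_{j\notin S_0}\bar\pi_\tau(b_j)\le e^{2s}\,\eps^{|S_0|}\prod_{j\notin S_0}\pi_\tau(b_j).
\]
As $|\beta'_j|\le|\beta_j|+3$, it follows that
\[
\KL(P',\pi_\tau^{\otimes p})\le2s+E\sum_{j\in S}\log\frac{\eps}{\pi_\tau(|\beta_j|+3)} .
\]
Lemma \ref{lem:couple} completes the proof.
\end{proof}

\begin{lem}\label{lem:small}
Suppose that (\ref{star}) holds, and fix $B>0$. As $\eps\to0$ and $s\to\infty$, we have $D(P)=o(sL)$, uniformly over all designs and all $\eps$-sparse $P$ with $E|S|\le s$ and $E\|\beta\|^2\le BsL$.
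\end{lem}
\begin{proof}
Choose $x$ with $U(x)=\eps/L^2$. Then $x\to\infty$, and (\ref{star}) gives $\Pr(\lambda>x)=\eps^{1+o(1)}$. By Markov's inequality, $\Pr(\lambda>\eps^{-2/\gamma})=O(\eps^2)$. The interval $(x,\eps^{-2/\gamma}]$ is covered by $O(L)$ intervals of the form $(y,2y]$ with $x\le y\le\eps^{-2/\gamma}$. One of them has
\[
w:=\Pr(y<\lambda\le2y)=\eps^{1+o(1)} .
\]
Put $\tau_*=L/y$. Then $|\log\tau_*|=O(L)$, and $U(1/\tau_*)\le L^2U(y)\le\eps$.

If $\tau\in[\tau_*/2,\tau_*]$ and $\lambda\in(y,2y]$, then $\tau\lambda\in[L/2,2L]$. Hence
\[
\pi_\tau(t)\ge\frac{w}{6L}\,e^{-2t^2/L^2}\qquad\text{for all }t .
\]
Lemma \ref{lem:mass} now gives
\[
D(P)\le3s+s\Big\{5+\log\frac{6L\eps}{w}\Big\}+\frac{4BsL+36s}{L^2}+O(L).
\]
This is $o(sL)$, because $\log(\eps/w)=o(L)$ and $s\to\infty$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:suff}}
\begin{proof}
The law (\ref{two}) is $\eps$-sparse with $S=\{j:\nu_j=1\}$. It has $E|S|=s$ and $E\|X\beta\|^2\le E\|\beta\|^2=s\psi^2\asymp sL$. By Lemma \ref{lem:small}, $D(P)=o(s\psi^2)$.

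Let $C_p=2L/\psi^2$. By definition, $M(u)/(s\psi^2)=\rho_p(C_p/u^2)$. For fixed $\delta\in(0,1/2]$, inequality (\ref{point}) gives
\[
\frac{\ROG}{s\psi^2}\le\rho_p\Big(\frac{C_p}{(1-\delta)^2}\Big)+5\delta+o(1).
\]
Eventually $C(1-\delta)\le C_p\le C/(1-\delta)$. Since $\rho_p$ is non-decreasing and converges to $\rho$,
\[
\limsup\frac{\ROG}{s\psi^2}\le\rho\Big(\frac{C}{(1-\delta)^3}\Big)+5\delta,
\qquad
\liminf\frac{\ROpt}{s\psi^2}\ge\rho\big(C(1-\delta)\big).
\]
Letting $\delta\downarrow0$ and using $\ROpt\le\ROG$ proves (\ref{sandwich}). The other assertions follow from (\ref{sandwich}) and (\ref{regret}).
\end{proof}

The next two proofs use the Oracle in one dimension. If $\beta_1$ follows (\ref{two}) with $G=N(0,1)$, and $y=\beta_1+Z_1$ is observed, then
\begin{equation}\label{scalar}
E(\beta_1\mid y)=y\,\frac{\psi^2}{1+\psi^2}\,\frac{q(y)}{1+q(y)},\qquad
q(y)=\frac{\eps}{(1-\eps)\sqrt{1+\psi^2}}\exp\Big\{\frac{\psi^2y^2}{2(1+\psi^2)}\Big\}.
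\end{equation}
Under (\ref{scale}), the factor multiplying $y$ tends to zero uniformly on $\{y^2\le2bL\}$ for fixed $b<1$. It tends to one uniformly on $\{y^2\ge2bL\}$ for fixed $b>1$.

\begin{lem}\label{lem:low}
Assume (\ref{two}) with $G=N(0,1)$, and (\ref{scale}). Let $g(C)=E[W_1^2;\,W_1^2\le C]$. For every sequence of designs,
\[
E\|\beta-E_P(\beta\mid Y)\|^2\ge s\psi^2\{g(C)-o(1)\}.
\]
If $\|Xv\|^2\ge\kappa\|v\|^2$ for all $v$ with at most $4s$ non-zero entries, then $\ROpt\ge\kappa s\psi^2\{g(C)-o(1)\}$.
\end{lem}
\begin{proof}
Revealing the other coefficients cannot increase the Bayes risk for $\beta_j$. Once they are revealed, the problem reduces to observing $\beta_j$ in normal noise of variance at least one. The risk for $\beta_j$ is thus at least that of (\ref{scalar}). Restricting the latter to the event $\{\nu_1=1,\ y^2\le2bL\}$, for $b<1$, gives the lower bound $\eps\psi^2\{g(bC)-o(1)\}$. Sum over $j$ and let $b\uparrow1$ to obtain the first claim.

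Let $\tilde\beta$ be an independent draw from the two-groups posterior given $Y$. It has the same marginal law as $\beta$, and
\[
2\ROpt=E\|X(\beta-\tilde\beta)\|^2,\qquad 2E\|\beta-E_P(\beta\mid Y)\|^2=E\|\beta-\tilde\beta\|^2 .
\]
With probability tending to one, each vector has at most $2s$ non-zero entries. Since $E\|\beta\|^4=O(s^2\psi^4)$, the complementary event contributes $o(s\psi^2)$ to $E\|\beta-\tilde\beta\|^2$. The second claim follows.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:nec}}
\begin{proof}
The ratio in (\ref{star}) is at least one. If (\ref{star}) fails, there are $b_0>1$ and a sequence $x\to\infty$ along which $\Pr(\lambda>x)\le U(x)^{b_0}$. Define $\eps\to0$ by
\[
\eps L^3=U(x),
\]
and take any $p$ with $s\to\infty$. If the limit inferior of the ratio exceeds one, we can instead start from a given sequence $(p,\eps)$ and solve this equation for $x$. Fix $1<b_1<b_2<b_3<b_0$. Eventually,
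\begin{equation}\label{thin}
\Pr(\lambda>x)\le\eps^{b_3}.
\end{equation}

\emph{The design.} Put
\[
k=\lfloor1/(\eps L^2)\rfloor,\qquad N=\lfloor p/(2k)\rfloor,\qquad p_1=p-Nk,\qquad n=p_1+N .
\]
Then $p_1\ge p/2$ and $N\ge sL^2/2-1$. The columns of $X$ are $e_1,\dots,e_{p_1}$, followed by $k$ copies of each of $e_{p_1+1},\dots,e_n$. Thus $Y_j=\beta_j+Z_j$ for $j\le p_1$. Each of the last $N$ observations is the sum of a block of $k$ coefficients plus noise. The design does not depend on $\psi$. Let $P$ be the law (\ref{two}) with $G=N(0,1)$.

\emph{A rough bound on the divergence.} Choose $\tau_*$ with $U(1/\tau_*)=\eps$. Then $\tau_*\to0$, and $|\log\tau_*|=O(L)$ because $U(t)\le t^{-\gamma}E\lambda^\gamma$. Apply Lemma \ref{lem:couple} with $\beta'\sim\bar\pi_\tau^{\otimes p}$ independent of $\beta$. By (\ref{trunc}),
\[
D(P)\le2s+\tfrac12(s\psi^2+2s)+O(L)=O(sL)=o(N).
\]

\emph{The posterior of the global scale.} Let $\mathcal E$ be the event that at least half of the last $N$ observations lie in $[-1,1]$. Under $P$, a block contains no signal with probability at least $1-k\eps\to1$. Since $\Pr(|Z_1|\le1)>0.68$, the probability of $\mathcal E$ under $m_P$ tends to one.

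Now consider $Q_\tau$ with $\tau>1/x$. Given the local scales, the observation for a block is centered normal, with variance at least $\sum_j\min(1,\lambda_j^2/x^2)$, where the sum is over the block. This sum has mean $kU(x)\sim L$ and variance no larger than its mean, so it tends to infinity in probability. Eventually each block observation therefore lies in $[-1,1]$ with probability at most $1/4$, uniformly in $\tau>1/x$. The blocks are independent given $\tau$, and Hoeffding's inequality gives $\int_{\mathcal E}m_{Q_\tau}\le e^{-N/8}$.

Write $\Pi(\cdot\mid Y)$ for the one-group posterior, and let $\mathcal F=\{m_P(Y)\le e^{N/16}m_Q(Y)\}$. Under $m_P$,
\[
E\big[\Pi(\tau>1/x\mid Y)\,1_{\mathcal E\cap\mathcal F}\big]
\le e^{N/16}\int_{\mathcal E}\Pi(\tau>1/x\mid y)\,m_Q(y)\,dy\le e^{-N/16}.
\]
The negative part of $\log(m_P/m_Q)$ is at most $m_Q/m_P$, which has mean one under $m_P$. Markov's inequality then gives $\Pr(\mathcal F^c)\le16\{D(P)+1\}/N\to0$. We conclude that $\Pi(\tau>1/x\mid Y)\to0$ in probability under $m_P$.

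\emph{Comparison of the two estimators.} For $j\le p_1$, let $\kappa_j=1/(1+\tau^2\lambda_j^2)$. Then
\[
T_j(Y)=Y_j\int E(1-\kappa_j\mid Y_j,\tau)\,\Pi(d\tau\mid Y).
\]
Given $(Y_j,\tau)$, the law of $\lambda_j$ is its prior reweighted by $\sqrt{\kappa_j}\,e^{(1-\kappa_j)Y_j^2/2}$. This weight is at most $e^{Y_j^2/2}$. On $\{\tau\lambda_j\le1\}$ it is at least $2^{-1/2}$, and there $1-\kappa_j\le1/2$. By (\ref{thin}), for $\tau\le1/x$ and $Y_j^2\le2b_2L$ we have eventually
\[
E(1-\kappa_j\mid Y_j,\tau)\le\tfrac12+2e^{Y_j^2/2}\Pr(\lambda>x)\le\tfrac12+2\eps^{b_3-b_2}.
\]
Let $\mathcal J=\{j\le p_1:\ 2b_1L\le Y_j^2\le2b_2L\}$. With probability tending to one, $T_j/Y_j\le0.7$ for all $j\in\mathcal J$. On these coordinates the Oracle is given by (\ref{scalar}), so eventually $T_{P,j}/Y_j\ge0.9$. On this event,
\[
\|T-T_P\|^2\ge0.08\,L\,|\mathcal J| .
\]
The count $|\mathcal J|$ is binomial, with mean at least $\frac s2\{\Pr(b_1C\le Z_1^2\le b_2C)-o(1)\}$. Hence $|\mathcal J|\ge cs$ with probability tending to one. By (\ref{regret}), $\ROG-\ROpt\ge csL$ eventually. Since $\ROpt\le s\psi^2=O(sL)$, the ratio of the risks stays bounded away from one.
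\end{proof}

\paragraph{Proof of Theorem \ref{thm:finite}}
\begin{proof}
The tail assumption and $a\le1$ give $U(x)\le cx^{-2a}(1+\log x)$ for $x\ge1$. Define $\tau_*$ by $\tau_*^{2a}=c_0\eps/L$. If the constant $c_0\in(0,1)$ is small enough, then $U(1/\tau_*)\le\eps$ for all $\eps\le e^{-2}$. Also $|\log\tau_*|\le cL$.

For a large enough constant $c_1$, the tail assumption gives $\Pr(t<\lambda\le c_1t)\ge ct^{-2a}$ for $t\ge1$. A centered normal density with standard deviation in $[t,c_1t]$ is at least $c/t$ at the point $t$. Thus $\pi_1(t)\ge ct^{-1-2a}$ for $t\ge1$, and by scaling,
\[
\pi_\tau(t)\ge c\,\tau^{2a}t^{-1-2a}\qquad(t\ge1,\ \tau\le1).
\]
Since $L\ge2$, it follows for $\tau\in[\tau_*/2,\tau_*]$ that
\[
5+\log\frac{\eps}{\pi_\tau(|\beta_j|+3)}\le c+\log L+3\log(|\beta_j|+3)\le c\log(L+|\beta_j|).
\]
Lemma \ref{lem:mass} gives $D(P)\le c\Lambda$. Moreover, $E\log(1+\|X\beta\|)\le E\sum_{j\in S}\log(1+|\beta_j|)\le\Lambda$, so Theorem \ref{thm:oracle} applies. Inequality (\ref{fin1}) follows from (\ref{point}). Inequality (\ref{fin2}) follows from (\ref{aver}) with $u_0=1/2$, because the integrand is non-negative.
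\end{proof}

\paragraph{Proof of Theorem \ref{thm:mm}}
\begin{proof}
Let $R^*$ be the minimax risk over $\Theta$. The zero estimator shows that $R^*\le BsL$. Fix $\beta^0\in\Theta$ and a set of size $s$ containing its support. Apply a uniformly random permutation to both, independently of $(X,Z)$, and let $P$ be the law of the resulting vector $\beta$. Then $P$ is $\eps$-sparse, with $|S|=s$ and $\|\beta\|^2\le BsL$.

Permuting the columns of $X$ changes neither the law of $X$ nor the induced prior $Q$ on $\theta$. The risk of $T$ at $\beta^0$ therefore equals the average over $X$ of $\ROG(P)$. For the same reason $\Theta$ is invariant under permutations, and $E\|X\beta\|^2=E\|X\beta^0\|^2\le BsL$.

Apply (\ref{point}) conditionally on $X$, and average over $X$. The average of $(1-\delta)^2M(1-\delta)$ is the Bayes risk of the prior $P_{1-\delta}$. This prior is supported on $\Theta$, so its Bayes risk is at most $R^*$. With Lemma \ref{lem:small} we obtain, uniformly in $\beta^0\in\Theta$,
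\[
E\|T-X\beta^0\|^2\le\frac{R^*}{(1-\delta)^2}+\frac{o(sL)}{\delta}+5\delta BsL+4A .
\]
Subtract $R^*$, divide by $sL$, take the limit superior, and then let $\delta\downarrow0$. The reverse inequality holds by the definition of $R^*$.
\end{proof}

\end{document}
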